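\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the path from the unweighted to the standardized maximizing point of the uniform empirical process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modulus of the uniform empirical process, divided by $(t(1-t))^\gamma$, has its supremum at one of the $n$ observations. We count the observations that occur in this way as $\gamma$ runs from $0$ to $\frac12$. Their number, centered at $\frac12\log\log n$ and divided by $\frac12\sqrt{\log\log n}$, is asymptotically standard normal and independent of the standardized supremum and its location. The number equals one with probability asymptotic to $\log 4/\log n$. Given this event, the common maximizing point has a limit density proportional to $1/\max\{t,1-t\}$, and the standardized supremum keeps its Gumbel limit.
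\end{abstract}

\section{Introduction and Main Results}

Consider independent observations $X_1,\ldots,X_n$ from the uniform distribution on $(0,1)$, with empirical distribution function $F_n$ and empirical process $u_n(t)=\sqrt n(F_n(t)-t)$. Put
\[
q(t)=t(1-t),\qquad \bar u_n(t)=\max\{|u_n(t)|,|u_n(t-)|\},\qquad Q_n=\bar u_n/\sqrt q .
\]
For $0\le\gamma\le\frac12$ let $\tau_n(\gamma)$ be the smallest maximizing point of $\bar u_n/q^\gamma$ on $(0,1)$. Then $\sigma_n:=\tau_n(0)$ is the location of the Kolmogorov--Smirnov statistic, and $\tau_n:=\tau_n(\frac12)$ is the location of $V_n:=\sup Q_n$. In these two cases the maximizing point is almost surely (a.s.) unique.

With
\[
a_n=\sqrt{2\log\log n},\qquad b_n=2\log\log n+\tfrac12\log\log\log n-\tfrac12\log\pi,
\]
Jaeschke \cite{J} proves that $a_nV_n-b_n$ converges in distribution to a variable $Y$ with $\PP(Y\le y)=\exp\{-2e^{-y}\}$. Ferger \cite{F25} adds the location:
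\begin{equation}\label{ferger}
(\tau_n,a_nV_n-b_n)\stackrel{\mathcal D}{\to}(Z,Y),
\end{equation}
where $Z$ is uniform on $\{0,1\}$ and independent of $Y$. He contrasts this with $\sigma_n$, whose limit has a density on $(0,1)$. We ask how, for one and the same sample, the maximizing point gets from $\sigma_n$ to $\tau_n$. How many observations does it visit, and how likely is it not to move at all?

Between observations $u_n$ is linear with non-zero slope, while $q^\gamma$ is constant or strictly concave. Hence $\tau_n(\gamma)$ is always an observation. Multiplying the inequalities that express maximality for two exponents gives
\begin{equation}\label{mono}
q(\tau_n(\gamma'))\le q(\tau_n(\gamma))\qquad\text{for }\gamma<\gamma'.
\end{equation}
The values $q(X_i)$ are a.s. distinct. So $\gamma\mapsto\tau_n(\gamma)$ is a step function that moves away from $\frac12$ and never returns to a point it has left. Define
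\[
K_n=\#\{\tau_n(\gamma):0\le\gamma\le\tfrac12\},
\]
and let $J_n$ be the number of jumps that cross from one half of $(0,1)$ to the other.

\begin{theorem}\label{T1}
As $n\to\infty$,
\[
\left(\frac{K_n-\frac12\log\log n}{\sqrt{\frac14\log\log n}},\
\frac{J_n-\frac12K_n}{\sqrt{\frac18\log\log n}},\ \tau_n,\ a_nV_n-b_n\right)
\stackrel{\mathcal D}{\to}(N_1,N_2,Z,Y),
\]
where $N_1$ and $N_2$ are standard normal and all four components are independent.
\end{theorem}

Thus the maximizing point changes sides about $\frac14\log\log n$ times before it settles. The proof identifies $Z$ as the last of a growing number of fair coin tosses.

By (\ref{mono}), the event $\{K_n=1\}$ a.s. equals $\{\tau_n=\sigma_n\}$. From (\ref{ferger}) one only learns that its probability tends to zero. Our second result gives the exact rate and the counterpart of (\ref{ferger}) on this event.

\begin{theorem}\label{T2}
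For all $x\in[0,1]$ and $y\in(-\infty,\infty]$,
\[
\lim_{n\to\infty}(\log n)\,\PP(\tau_n=\sigma_n\le x,\ a_nV_n-b_n\le y)
=\PP(Y\le y)\int_0^x\frac{dt}{\max\{t,1-t\}} .
\]
In particular,
\[
\PP(\tau_n=\sigma_n)\sim\frac{\log4}{\log n}.
\]
\end{theorem}

Conditioning on $\tau_n=\sigma_n$ therefore moves all the limiting mass of $\tau_n$ into the interior. Yet it changes neither the Gumbel limit of the supremum nor the asymptotic independence of supremum and location.

The earlier work known to us treats one weight at a time. Besides \cite{F25}, Gontscharuk, Landwehr and Finner \cite{GLF} determine how sensitive the test based on $V_n$ is to each order statistic. Our problem is also related to convex hulls. Each $\tau_n(\gamma)$ gives a vertex of the concave majorant or the convex minorant of $F_n$, and by Sparre Andersen \cite{SA} each of these has about $\log n$ vertices. Theorem \ref{T1} shows how few of them are used.

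The constants $\frac12$ and $\frac14$ have appeared in another model. Sire, Majumdar and Dean \cite{SMD} and Bena and Majumdar \cite{BM} find mean $\frac12\log N$ and variance $\frac14\log N$ for the number of lead changes among $N$ independent random lines with light-tailed slopes. We reduce $K_n$ to a Poisson model of that kind, which we explore vertex by vertex as Groeneboom \cite{G} does for random convex hulls. A Gaussian approximation alone cannot achieve this reduction, because it does not distinguish neighbouring observations. Lemma \ref{Lsep} below does that.

\begin{remark}
Ferger \cite{F22} proposes the test statistic $V_n^*=Q_n(\sigma_n)$ as a substitute for $V_n$. Clearly $V_n^*\le V_n$, and Theorem \ref{T2} says that $\PP(V_n^*=V_n)\sim\log4/\log n$.
\end{remark}

\section{The proofs}

Throughout, $c$ and $C$ are positive constants that may change, and
\[
L=\log n,\qquad \Lambda=\log L,\qquad T=L-\sqrt L,\qquad \eta=e^{-\sqrt L/3}.
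\]
We often identify $t$ with its logit $s=s(t)=\log(t/(1-t))$, and write $U_n(s)=Q_n(t)$ and $d(s)=-\log q(t)$. The function $d$ is even and increases on $[0,\infty)$. It satisfies $|d'|\le1$ and $0\le d(s)-|s|\le\log4$. With $\eps=\frac12-\gamma$, the function to be maximized is $U_n(s)e^{-\eps d(s)}$.

A \emph{maximizer} is a point that maximizes this function for some $\eps\in[0,\frac12]$. It is \emph{positive} if $\bar u_n(t)=u_n(t)$ and \emph{negative} if $\bar u_n(t)=-u_n(t-)$. The reflection $X_i\mapsto1-X_i$ interchanges the two signs. Both theorems use the fact that distinct maximizers are rarely close.

\begin{lemma}\label{Lsep}
Let $I$ be an interval of logit length $2$, let $0<\rho\le1$, and let $y>0$ satisfy $y^2\le n\min_Iq$. List in increasing order the positive maximizers in $I$ at which $Q_n\le y$. The expected number of consecutive pairs at logit distance at most $\rho$ is at most $Cy\sqrt\rho$. The same holds for negative maximizers.
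\end{lemma}

\begin{proof}
Let $X_{j:n}$ be the order statistics, with $X_{0:n}=0$. The walk $(X_{j:n})_{0\le j\le n}$ has exchangeable increments with a joint density. For such a walk, the lengths and increments of the faces of the convex minorant are distributed as the lengths of, and the sums over, the cycles of an independent uniform permutation \cite{AP}. Hence the expected number of faces with $m$ steps and increment in a set $A$ is $m^{-1}\PP(X_{m:n}\in A)$.

Put $\theta=y/(2\sqrt{n\min_Iq})\le\frac12$ and $\delta=\rho\max_Iq\le\frac14$. Let $t=X_{k:n}$ be in the list, with exponent $\gamma$. A multiple of the concave function $q^\gamma$ lies above $u_n$ and touches it at $t$. So does its tangent at $t$, whose slope $\gamma u_n(t)(1-2t)/q(t)$ is at most $\theta\sqrt n$ in modulus. Thus, for some $|\theta'|\le\theta$,
\[
X_{j:n}\ge X_{k:n}+\frac{j-k}{n(1+\theta')},\qquad 0\le j\le n,
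\]
and $k$ is a.s. a vertex of the convex minorant.

Consequently, between the members of each pair to be counted there is a face whose increment $D$ and number of steps $m$ satisfy $D\le\delta$ and $|m/(nD)-1|\le\theta$. Different pairs give different faces. Here $m\le2n\delta\le n/2$, and $D$ is confined to an interval of length at most $3\theta m/n$. For $m\le n/2$ the density of $X_{m:n}$ is at most $Cn/\sqrt m$. The expectation is therefore at most
\[
\sum_{m\le2n\delta}C\theta m^{-1/2}\le C\theta\sqrt{n\delta}\le Cy\sqrt\rho ,
\]
because $\max_Iq\le e^2\min_Iq$. Reflection gives the negative case.
\end{proof}

Since $Q_n$ is bounded in probability on compact subsets of $(0,1)$, the choice $\rho=1$ gives (S1) below. The choice $y=L$, $\rho=L^{-8}$ and a sum over $O(L)$ overlapping intervals give (S2).
\begin{itemize}
\item[(S1)] The number of maximizers in a fixed compact subset of $(0,1)$ is $O_\PP(1)$.
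\item[(S2)] With probability $1-O(L^{-2})$, any two distinct maximizers of the same sign with $|s|\le T$ and $U_n(s)\le L$ have logit distance greater than $L^{-8}$.
\end{itemize}

Next we collect some classical facts. By Koml\'os, Major and Tusn\'ady \cite{KMT}, the sample can be coupled with a Brownian bridge $B$ so that $\|u_n-B\|_\infty\le CL/\sqrt n$ with probability $1-O(1/n)$. Only the law of each sample matters, so we may use the same $B$ for all $n$. The process $U(s)=B(t)/\sqrt{q(t)}$ is a stationary Ornstein--Uhlenbeck process with generator $\frac12f''(x)-\frac12xf'(x)$. As $q\ge e^{-|s|}/4$, with probability $1-O(1/n)$,
\begin{equation}\label{kmt}
\sup_{|s(t)|\le T}\frac{|u_n(t)-B(t)|}{\sqrt{q(t)}}\le\eta
\quad\text{and}\quad
\sup_{|s|\le T}\big|U_n(s)-|U(s)|\big|\le\eta .
\end{equation}

We use It\^o's excursion theory \cite[Ch.~XII]{RY}. To the right of the first positive zero of $U$, and to the left of its last negative zero, we see two independent Ornstein--Uhlenbeck processes started at $0$. Index the excursions of each by local time $\ell$, normalized so that the inverse local time has mean $\ell$. On each side, excursions whose height $\max|U|$ exceeds $h$ occur at rate
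\[
\nu(h)=\frac1{\sqrt{2\pi}\,S(h)},\qquad\text{where } S(h)=\int_0^he^{y^2/2}dy
\]
is the scale function. Note that $\nu(h)\sim h\varphi(h)$ as $h\to\infty$, where $\varphi$ is the standard normal density. Hence $L\nu(h)\to e^{-y}$ is equivalent to $a_nh-b_n\to y$.

The inverse local time is a subordinator with finite variance. The laws of the iterated logarithm for this subordinator and for $B$ show that a.s., for every excursion with $\ell$ large enough, its height $h$ and all its points $s$ satisfy
\begin{equation}\label{time}
\big||s|-\ell\big|\le\ell^{2/3},\qquad |d(s)-\ell|\le\ell^{2/3},\qquad h\le\log\ell .
\end{equation}
We shall also use the theorem of Darling and Erd\H{o}s \cite{DE} in the form
\begin{equation}\label{de}
\PP\Big(\sup_{[0,r]}|U|\le h\Big)\to e^{-\lambda}\qquad\text{if }r\to\infty,\ r\nu(h)\to\lambda .
\end{equation}
From any starting point, the mean exit time of $U$ from $(-h,h)$ is at most $2\int_0^he^{y^2/2}\int_0^ye^{-z^2/2}dz\,dy\le1/\nu(h)$. Markov's inequality and the Markov property therefore give
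\begin{equation}\label{exit}
\PP\Big(\sup_{[0,r]}|U|\le h\Big)\le\exp\{1-r\nu(h)/e\}\qquad\text{for all }r,h>0.
\end{equation}

Finally, $E_n:=\sup_{|s|>T}U_n(s)$ satisfies
\begin{equation}\label{edge}
\PP(E_n>0.9\,a_n)\to0 .
\end{equation}
Indeed, by \cite{CCHM} there are Brownian bridges $B_n$ with $|u_n-B_n|/\sqrt q=O_\PP(1)$ uniformly on $[1/n,1-1/n]$. The part of this interval with $|s|>T$ consists of two intervals of logit length at most $\sqrt L$. By (\ref{de}) it contributes at most $(2^{-1/2}+o_\PP(1))a_n$. Outside $[1/n,1-1/n]$ the supremum of $Q_n$ is $O_\PP(1)$, by symmetry and because $nF_n(1/n)$ and $1/(nX_{1:n})$ are $O_\PP(1)$.

\medskip
For Theorem \ref{T1}, represent an excursion by the point $(\ell,x)$ with $x=-\log(2\nu(h))$. The excursions on the two sides together form a Poisson process $\Pi$ on $(0,\infty)\times\mathbb R$ with intensity $e^{-x}d\ell\,dx$. Their sides are independent fair marks. Write $\log h=g(x)$. Then
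\[
g'(x)=\frac{S(h)}{hS'(h)}=\int_0^1e^{-h^2(1-y^2)/2}dy .
\]
So $g$ is increasing and concave, and as $x\to\infty$,
\begin{equation}\label{g}
g'(x)\sim h^{-2}\sim\frac1{2x},\qquad \frac{g''(x)}{g'(x)}=O(1/x),\qquad \frac{dh}{dx}\sim\frac1h .
\end{equation}

Call $(\ell,x)\in\Pi$ \emph{leading} if there is no $(\ell',x')\in\Pi$ with $\ell'\le\ell/2$ and $x'>x+1$. The $\ell$-coordinates of leading points have intensity
\begin{equation}\label{lead}
d\ell\int e^{-x}\exp\{-\tfrac12\ell e^{-x-1}\}dx=\frac{2e}{\ell}\,d\ell .
\end{equation}
The next lemma says that their peaks are sharp.

\begin{lemma}\label{Lcone}
Almost surely, on every leading excursion with $\ell$ large enough,
\[
|U(s)|\le h\big(1-\ell^{-4/5}|s-s^*|\big),
\]
where $h$ is its height and $s^*$ is the location of its peak.
\end{lemma}

\begin{proof}
We first show that an excursion of given height $h\ge1$ violates
\begin{equation}\label{cone}
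h-|U(s)|\ge\kappa\min\{|s-s^*|,1\}
\end{equation}
somewhere with probability at most $Ch\kappa$. By time reversal it suffices to treat $s=s^*+r$ with $r>0$. Put $D_r=h-|U(s^*+r)|$. The process $S(U)$ is a time-changed Brownian motion. Williams' decomposition of a Brownian excursion at its maximum \cite[Ch.~XII]{RY} and scaling give
\[
S(h)-S(h-D_r)=e^{h^2/2}R(A_r),\qquad A_r=\int_0^re^{U(s^*+v)^2-h^2}dv,
\]
where $R$ is a three-dimensional Bessel process from $0$. In particular $D_r\ge R(A_r)$. Let $r_0$ be the first time at which $D_r=1/h$. Then $A_r\ge e^{-2}r$ for $r\le r_0$, and $R(A_{r_0})\ge1/(eh)$.

Recall that the infimum of such a Bessel process started at $a$ is uniform on $(0,a)$. Together with time inversion, this shows that $\zeta_1=\inf_{v>0}R(v)/\min\{v,1\}$ satisfies $\PP(\zeta_1<\kappa)\le2\kappa\,\EE[1/R(1)]$. Also, the infimum $\zeta_2$ of $R$ after it first hits $1/(eh)$ satisfies $\PP(\zeta_2<\kappa)\le eh\kappa$. The claim follows, since $D_r\ge e^{-2}\zeta_1\min\{r,1\}$ for $r\le r_0$ and $D_r\ge\zeta_2$ afterwards.

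Take $\kappa=\ell^{-1/10}$. By (\ref{lead}), the expected number of leading excursions with $1\le h\le\log\ell$ that violate (\ref{cone}) is at most $C\int_1^\infty\ell^{-11/10}\log\ell\,d\ell<\infty$. The heights of leading excursions tend to infinity with $\ell$. By (\ref{time}), those with large $\ell$ have $h\le\log\ell$ and length at most $2\ell^{2/3}$. The lemma follows because $\frac1{10}+\frac23<\frac45$.
\end{proof}

In the Poisson model the function to be maximized is
\[
f_\eps(\ell,x)=g(x)-\eps\ell,\qquad\text{with maximum } m(\eps)=\max_\Pi f_\eps .
\]
For $\eps>0$ the maximum exists, because the expected number of points with $f_\eps>a$ is
\begin{equation}\label{mass}
\eps^{-1}\int_a^\infty\exp\{-g^{-1}(y)\}dy<\infty .
\end{equation}
Let $P_k=(\ell_k,x_k)$, $k\ge0$, be the successive maximizing points as $\eps$ decreases from $\eps_0=1$. Thus $P_k$ is maximal for $\eps\in[\eps_{k+1},\eps_k]$. Put $w_k=1/\eps_k$.

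\begin{lemma}\label{Lchain}
There are independent variables $G_1,G_2,\ldots$ with density $ze^{-z}$, $z>0$, where $G_k$ is a function of $(x_{k-1},x_k)$, such that a.s. the following hold.
\begin{itemize}
\item[(i)] Each of $x_k$, $\log w_k$ and $\log\ell_k$ equals $G_1+\cdots+G_k+o(\sqrt k)$.
\item[(ii)] For large $k$, every $P\in\Pi\setminus\{P_{k-1},P_k\}$ satisfies $f_{\eps_k}(P)\le m(\eps_k)-e^{-k/10}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal F_k=\sigma(P_0,\ldots,P_k)$. We claim that, given $\mathcal F_k$, the other points form a Poisson process with the original intensity on the region
\[
\{f_{\eps_j}<m(\eps_j)\text{ for all }j\le k\}.
\]
This is clear for $k=0$. The part of the region with $x>x_k$ is described by
\[
w:=\frac{\ell-\ell_k}{g(x)-g(x_k)}>w_k .
\]
The point $P_{k+1}$ is the point of this part with the smallest $w$, and that value is $w_{k+1}$. Passing from $k$ to $k+1$ removes exactly the set $\{x>x_k,\ w\le w_{k+1}\}$ from the region. So the claim follows by induction.

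In the coordinates $(w,x)$ the intensity is $(g(x)-g(x_k))e^{-x}dw\,dx$. Put
\[
\mu(x)=\int_x^\infty(g(y)-g(x))e^{-y}dy\sim\frac{e^{-x}}{2x}.
\]
Given $\mathcal F_k$, the variable $\xi_{k+1}=\mu(x_k)(w_{k+1}-w_k)$ is standard exponential. The increment $\Delta_{k+1}=x_{k+1}-x_k$ has conditional density proportional to
\[
ze^{-z}\psi(z),\qquad \psi(z)=\frac{g(x_k+z)-g(x_k)}{z\,g'(x_k)} .
\]
Here $\psi$ decreases and $z\psi(z)$ increases. So this law lies stochastically between the laws with densities $e^{-z}$ and $ze^{-z}$. The conditional quantile transformation yields i.i.d. sequences $(G_k')$ and $(G_k)$ with these two densities such that $G_k'\le\Delta_k\le G_k$. In particular $x_k\ge k/2$ eventually.

If $x_k\ge1$, then (\ref{g}) gives $1-Cz/x_k\le\psi(z)\le1$, and hence
\[
\EE[G_{k+1}-\Delta_{k+1}\mid\mathcal F_k]\le C/x_k .
\]
It follows that $\sum_kk^{-1/2}(G_k-\Delta_k)<\infty$ a.s. Kronecker's lemma proves (i) for $x_k$.

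By Borel--Cantelli, $\xi_k$ and $\Delta_k$ eventually lie in $[k^{-2},3\log k]$. Moreover,
\[
w_{k+1}-w_k=\xi_{k+1}/\mu(x_k),\qquad \ell_{k+1}-\ell_k=w_{k+1}\big(g(x_{k+1})-g(x_k)\big).
\]
Therefore the logarithms of $w_{k+1}-w_k$, $w_k$, $\ell_{k+1}-\ell_k$ and $\ell_k$ are all $x_k+O(\log k)$. This completes (i).

For (ii), first take $P=P_j$ with $j\le k-2$. Then
\[
m(\eps_k)-f_{\eps_k}(P_j)\ge(\ell_{k-1}-\ell_{k-2})(\eps_{k-1}-\eps_k)=e^{O(\log k)},
\]
which suffices. Now put $\delta=e^{-k/10}$. By (\ref{mass}), the conditional probability given $\mathcal F_k$ that a point other than $P_0,\ldots,P_k$ violates (ii) is at most
\[
w_k\,\delta\,\exp\{-g^{-1}(m(\eps_k)-\delta)\}.
\]
With $j=\lfloor0.99k\rfloor$, (i) and (\ref{g}) give $m(\eps_k)-\delta\ge g(x_j)-\ell_j/w_k-\delta\ge g(x_j-1)$ eventually. The bound is then at most $\exp\{(2-0.1-1.98)k+o(k)\}$, which is eventually less than $k^{-2}$. The event that such a violation occurs while the bound is less than $k^{-2}$ has probability at most $k^{-2}$. Borel--Cantelli finishes the proof.
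\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\Omega_n$ be the event on which
\begin{itemize}
\item (\ref{kmt}) and the conclusion of (S2) hold, and $E_n<V_n\le L$;
\item the excursions of $U$ that straddle $\pm T$ avoid $[-T/2,T/2]$ and have heights less than $\max_{|s|\le T/2}|U(s)|-1$.
\end{itemize}
By stationarity, the lengths and heights of these two excursions are $O_\PP(1)$. Together with (\ref{edge}) and $V_n/a_n\to1$ in probability, this gives $\PP(\Omega_n)\to1$. We work on $\Omega_n$. The thresholds $s_0$ and $k_0$ below, and the threshold for $n$, are a.s. finite and depend only on $B$.

\smallskip
\emph{Step 1: at most one maximizer in a distant excursion.}
Let $s$ be a maximizer for $\eps$. Then $U_n(s)\ge U_n(s')$ whenever $|s'|\le|s|$. Since $E_n<V_n$, it follows that $|s|\le T$, and then
\[
|U(s)|\ge\max_{|s'|\le|s|}|U(s')|-2\eta .
\]
Suppose that $|s|\ge s_0$, with $s_0$ large. Then $|U(s)|\ge3$, and $s$ lies in an excursion $(\ell,x)\in\Pi$ contained in $[-T,T]$, so that $\ell\le2L$. This excursion is leading. Indeed, by (\ref{time}) all excursions with $\ell'\le\ell/2$ lie in $[-|s|,|s|]$, and by (\ref{g}) an increase of $x$ by one raises the height by at least $c/\log\ell>2\eta$.

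Fix $s_1$, depending only on $B$, with $|U(s_1)|\ge2$. Comparison of $s$ with $s_1$ gives $\eps(d(s)-d(s_1))\le\log(1+\log\ell)$. For large $s_0$ this implies
\begin{equation}\label{tilt}
\eps\le\ell^{-9/10}.
\end{equation}
Now compare $s$ with the peak $s^*$ of its excursion, and put $r=|s-s^*|$. Lemma \ref{Lcone} and $|d'|\le1$ give
\[
h(1-\ell^{-4/5}r)+\eta\ge(h-\eta)e^{-\eps r}\ge h(1-\eps r)-\eta .
\]
By (\ref{tilt}), $r\le8L\eta$. Two such maximizers in one excursion have the same sign and distance at most $16L\eta<L^{-8}$. By (S2) they coincide.

\smallskip
\emph{Step 2: the path follows the points $P_k$.}
Put $k_n=\max\{k:\ell_k\le L/2\}$. Let $k_0\le k<k_n$ with $k_0$ large, and let $s$ be a maximizer for some $\eps\in[\eps_{k+1},\eps_k]$. By (\ref{time}) and Lemma \ref{Lchain}(i), the value of $\log U_n-\eps d$ at the peak of $P_k$ is at least
\[
m(\eps)-\eps\ell_k^{2/3}-\eta\ge m(\eps)-\eps^{1/4}-\eta .
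\]
As $m(\eps)\to\infty$ for $\eps\to0$, we have $|s|\ge s_0$. Let $P=(\ell,x)$ be the excursion containing $s$. By (\ref{tilt}), $\eps\ell^{2/3}\le\eps^{1/4}$, so the value at $s$ is at most $f_\eps(P)+\eps^{1/4}+\eta$. Since $\eps=e^{-2k+o(k)}$ and $\eta\le1/L\le e^{-k}$, we obtain
\begin{equation}\label{near}
m(\eps)-f_\eps(P)\le e^{-k/3}.
\end{equation}

For fixed $P$, the left side of (\ref{near}) is a non-negative affine function on $[\eps_{k+1},\eps_k]$. Apply Lemma \ref{Lchain}(ii) at both endpoints. Then (\ref{near}) forces $P\in\{P_{k-1},P_k,P_{k+1}\}$. At the midpoint $\bar\eps_k$ of the interval it forces $P=P_k$.

Together with Step 1, this describes the path as $\eps$ decreases from $\bar\eps_{k_0}$ to $\bar\eps_{k_n-1}$. It visits exactly one point in each of the excursions $P_{k_0},\ldots,P_{k_n-1}$, in this order, and at most two further points.

By (\ref{mono}), the points visited earlier have $|s|\le2\ell_{k_0}$. Their number is $O_\PP(1)$ by (S1). The points visited later lie in distinct leading excursions with $\ell_{k_n-1}/2\le\ell\le2L$. Lemma \ref{Lchain}(i) gives $\log\ell_{k_n-1}=\Lambda+o(\sqrt\Lambda)$ a.s. For any $\delta>0$, the expected number of leading points with $Le^{-\delta\sqrt\Lambda}\le\ell\le2L$ is $2e(\delta\sqrt\Lambda+\log2)$ by (\ref{lead}). Hence only $o_\PP(\sqrt\Lambda)$ points are visited later. We conclude that
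\[
K_n=k_n+o_\PP(\sqrt\Lambda),\qquad J_n=\sum_{k=1}^{k_n}\chi_k+o_\PP(\sqrt\Lambda),
\]
where $\chi_k$ indicates that $P_{k-1}$ and $P_k$ lie on different sides. The $\chi_k$ are independent fair Bernoulli variables, independent of $(G_k)$.

\smallskip
\emph{Step 3: the joint limit.}
By Lemma \ref{Lchain}(i), $G_1+\cdots+G_{k_n}=\Lambda+o(\sqrt\Lambda)$ and $k_n/\Lambda\to\frac12$ a.s. Put $j_n=\lfloor\Lambda/2-\Lambda^{3/4}\rfloor$. Kolmogorov's inequality allows us to replace $k_n$ by $j_n$ in the centered sums:
\begin{align*}
K_n-\tfrac12\Lambda&=-\tfrac12\sum_{k=1}^{j_n}(G_k-2)+o_\PP(\sqrt\Lambda),\\
J_n-\tfrac12K_n&=\sum_{k=1}^{j_n}(\chi_k-\tfrac12)+o_\PP(\sqrt\Lambda).
\end{align*}
The two main terms are independent, with variances asymptotic to $\Lambda/4$ and $\Lambda/8$. The central limit theorem gives $(N_1,N_2)$.

With probability tending to one, $\ell_{j_n}\le L/\Lambda$. On this event $P_0,\ldots,P_{j_n}$, and hence both sums, are unchanged if we delete all points with $\ell>L/\Lambda$.

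On the other hand, consider the highest point with $\ell\le L+L/\Lambda$. Its $\ell$-coordinate is uniform, and its lead in $x$ over the second highest is standard exponential. With probability tending to one it has $L/\Lambda<\ell<L-L/\Lambda$ and a lead greater than $1/\Lambda$. By (\ref{kmt}), (\ref{time}) and (\ref{g}), its excursion then contains $\tau_n$, and its height is within $\eta$ of $V_n$. Thus $(\tau_n,a_nV_n-b_n)$ differs by $o_\PP(1)$ from a function of the side and height of the highest point with $L/\Lambda<\ell\le L$.

The marked points with $\ell\le L/\Lambda$ are independent of those with $\ell>L/\Lambda$. The theorem now follows from (\ref{ferger}).
\end{proof}

For Theorem \ref{T2} we condition on the unweighted maximum. Let $M=\max B=B(\sigma)$ and $H=M/\sqrt{q(\sigma)}$. We use the decomposition of the bridge at its maximum; see \cite{PY}, and \cite{F18} for the law of $H$. The variables $\sigma$ and $H$ are independent, $\sigma$ is uniform, and $H$ has density $2h^2\varphi(h)$. Given these variables, the parts of $M-B$ on the two sides of $\sigma$ are independent three-dimensional Bessel bridges between $M$ and $0$.

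Given $(\sigma,H)=(t,h)$, parametrize a point $u\ne t$ by
\[
r=|s(u)-s(t)|,\qquad z=e^{-r},\qquad v=\frac z{1-z}.
\]
Put $p=1-t$ on the left side and $p=t$ on the right side. Doob's transformation of a bridge into a Brownian motion gives, on each side,
\begin{equation}\label{rep}
M-B(u)=\frac{|u-t|}{\sqrt{q(t)}}R(v),\qquad
U(s(u))=h\sqrt z-\frac{1-z}{\sqrt z}\big(R(v)-hp\big).
\end{equation}
Here $R(v)=|(hp,0,0)+\beta(v)|$ for a standard Brownian motion $\beta$ in $\mathbb R^3$, and the motions for the two sides are independent. (On the left side $v=u(1-t)/(t-u)$. The second identity follows from the first on dividing by $\sqrt{q(u)}$.) Define
\begin{align*}
A^+&=\big\{|U(s)|\le H+L^{-1}\text{ for all }|s|\le T\big\},\\
A^-&=\big\{|U(s)|\le H-L^{-1}\min\{|s-s(\sigma)|,1\}\text{ for all }|s|\le T\big\}\\
&\qquad\cap\{\min B>-M/2\}.
\end{align*}

\begin{lemma}\label{Lbridge}
For both signs and all intervals $I\subseteq[0,1]$ and $I'\subseteq\mathbb R$,
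\[
L\,\PP(A^\pm,\ \sigma\in I,\ a_nH-b_n\in I')\to\PP(Y\in I')\int_I\frac{dt}{2\max\{t,1-t\}} .
\]
\end{lemma}

\begin{proof}
Put $\hat U(v)=-\beta_1(v)/\sqrt v$. As a function of $\log v$ this is a copy of $U$. The variable $\Gamma=\sup_{v\le1}|\beta(v)|v^{-3/8}$ has all moments. Since $0\le R-hp-\beta_1\le|\beta|^2/(2hp)$ and $(1-z)/\sqrt z=(v(1+v))^{-1/2}$, (\ref{rep}) yields
\begin{equation}\label{far}
|U(s(u))-\hat U(v)|\le v^{1/4}\Big(h+\Gamma+\frac{\Gamma^2}{hp}\Big),\qquad v\le1 .
\end{equation}

Fix $t\in(0,1)$ and $\lambda>0$, and define $h=h_n$ by $L\nu(h)=\lambda$. We first prove that
\begin{equation}\label{point}
\PP(A^\pm\mid\sigma=t,H=h)\to\frac{e^{-2\lambda}}{2\max\{t,1-t\}} .
\end{equation}
By (\ref{rep}), $B(u)\ge-q(t)^{-1/2}|\beta(v)|/(1+v)$. As $M\to\infty$, the condition $\min B>-M/2$ holds with probability tending to one. The remaining condition reads $|U|\le h+\delta$, where $\delta=1/L$ or $\delta=-\min\{r,1\}/L$. On each side we split it into three ranges.

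\emph{The range $v\le h^{-12}$.} The error in (\ref{far}) is $O_\PP(h^{-2})=o_\PP(1/h)$. The admissible values of $\log v$ fill an interval of length asymptotic to $L$. By (\ref{de}), the condition holds in this range with probability tending to $e^{-\lambda}$.

\emph{The range $h^{-12}\le v\le h$.} By the law of the iterated logarithm, $|\beta(v)|/\sqrt z=o_\PP(h)$ uniformly here. So with probability tending to one,
\[
U\le h-(1-z)\Big(\frac h2-\frac{|\beta(v)|}{\sqrt z}\Big)\le h-\frac18 .
\]
Also $U\ge-|\beta(v)|/\sqrt{v(1+v)}$, and the last fraction is $o_\PP(h)$ uniformly for all $v\ge h^{-12}$. This takes care of the lower constraint in this range and the next.

\emph{The range $v\ge h$.} The constraint $U\le h+\delta$ is equivalent to
\[
R(v)\ge h\Big(p-\frac{\sqrt z}{1+\sqrt z}\Big)-\frac{\delta\sqrt z}{1-z}.
\]
Note that $\sqrt z/(1-z)\le\min\{1/r,1+v\}$. For both choices of $\delta$, the right side therefore equals $h(p-\frac12+o(1))$ uniformly for $h\le v\le L$. It is at most $h(p-\frac12+o(1))$ for $v>L$. The process $R(h^2\,\cdot)/h$ is a transient Bessel process from $p$, with infimum uniform on $(0,p)$. Moreover $R(h)/h\to p$ in probability and $L/h^2\to\infty$. Hence, given $\beta$ on $[0,h]$, the probability of the constraint converges in probability to $\min\{1,1/(2p)\}$.

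Each side thus contributes the factor $e^{-\lambda}\min\{1,1/(2p)\}$, which proves (\ref{point}).

To integrate (\ref{point}) we need a uniform bound. Outside an event of probability $O(L^{-2})$,
\begin{equation}\label{reg}
q(\sigma)\ge L^{-2}\quad\text{and}\quad L^{-1}\le H\le L .
\end{equation}
Given such $(t,h)$, choose a side with $p\ge\frac12$. The range $e^{-L/2}\le v\le e^{-L/4}$ lies within $|s|\le T$. If $\Gamma\le L$, the error in (\ref{far}) is at most $1/L$ there. Also $\nu(h+2/L)\ge c\nu(h)$ for $L^{-1}\le h\le L$. So (\ref{exit}) gives, with $\lambda=L\nu(h)$,
\[
\PP(A^\pm\mid\sigma=t,H=h)\le Ce^{-c\lambda}+CL^{-2}.
\]
The term $CL^{-2}$ is negligible even after multiplication by $L$.

The substitution $\lambda=L\nu(h)$ turns $2Lh^2\varphi(h)\,dh$ into $2\big(hS(h)e^{-h^2/2}\big)^2d\lambda$. The squared factor is bounded and tends to one as $h\to\infty$. For fixed $\lambda$ we have $a_nh-b_n\to-\log\lambda$. Since $e^{-Y}$ has density $2e^{-2\lambda}$, dominated convergence completes the proof.
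\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Call an event \emph{negligible} if its probability is $o(1/L)$. Let $C_n$ be the event that $\tau_n=\sigma_n$ and that this point is a positive maximizer. We show that
\begin{equation}\label{half}
L\,\PP(C_n,\ \sigma_n\in I,\ a_nV_n-b_n\in I')\to\PP(Y\in I')\int_I\frac{dt}{2\max\{t,1-t\}}
\end{equation}
for all intervals $I\subseteq[0,1]$ and $I'\subseteq\mathbb R$. The sign of $\sigma_n$ is a.s. unique, and by reflection the negative sign contributes the same limit. So (\ref{half}) implies the theorem.

Let $\sigma_n^+$ be the a.s. unique maximizing point of $u_n$. On each side in (\ref{rep}), $\inf R$ is uniform on $(0,hp)$, and $hp\ge L^{-3}$ under (\ref{reg}). Hence, outside a negligible event, $M-B(u)\ge L^{-6}|u-\sigma|$ for all $u$. If also $\|u_n-B\|_\infty\le n^{-1/3}$, then $|\sigma_n^+-\sigma|\le2L^6n^{-1/3}$. Using (\ref{reg}) again, we obtain
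\begin{equation}\label{loc}
|s(\sigma_n^+)-s(\sigma)|\le n^{-1/4},\qquad
\Big|\frac{u_n(\sigma_n^+)}{\sqrt{q(\sigma_n^+)}}-H\Big|\le n^{-1/4}
\end{equation}
outside a negligible event. This argument applies to every Brownian bridge that is within $n^{-1/3}$ of $u_n$ outside a negligible event.

\smallskip
\emph{Upper bound.} On $C_n$ we have $\sigma_n=\sigma_n^+$ and $V_n=u_n(\sigma_n^+)/\sqrt{q(\sigma_n^+)}$. Outside a negligible event, (\ref{loc}) gives $|V_n-H|\le n^{-1/4}$, and then (\ref{kmt}) shows that $A^+$ occurs. Lemma \ref{Lbridge}, applied to slightly larger intervals, gives the upper bound in (\ref{half}).

\smallskip
\emph{The extreme observations.} For the lower bound we need that, for each fixed $y_0$,
\begin{equation}\label{ind}
\PP(a_nH-b_n\ge y_0,\ E_n>0.9\,a_n)=o(1/L).
\end{equation}
Let $s(t_0)=-T$, so that $t_0\le e^{\sqrt L}/n$. Put $\tilde X_i=(X_i-t_0)/(1-2t_0)$ if $t_0\le X_i\le1-t_0$. For the other indices, say $N$ in number, let the $\tilde X_i$ be new independent uniform variables. Then $(\tilde X_i)$ is a uniform sample independent of $E_n$. Its empirical distribution function satisfies
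\[
\tilde F_n(t-t_0)-N/n\le F_n(t)\le\tilde F_n(t+t_0)+N/n .
\]

Couple this sample with a bridge $\tilde B$ as in \cite{KMT}, keeping $\tilde B$ independent of $E_n$. Outside a negligible event, $N\le n^{1/10}$ and the increments of $\tilde B$ over distances up to $t_0$ are at most $n^{-2/5}$. Hence $\|u_n-\tilde B\|_\infty\le n^{-1/3}$ outside a negligible event. Applying (\ref{loc}) to both bridges shows that the analogue $\tilde H$ of $H$ satisfies $|\tilde H-H|\le2n^{-1/4}$ outside a negligible event. So the probability in (\ref{ind}) is at most
\[
\PP(a_n\tilde H-b_n\ge y_0-1)\,\PP(E_n>0.9\,a_n)+o(1/L).
\]
The first factor is $O(1/L)$, and the second tends to zero by (\ref{edge}). This proves (\ref{ind}).

\smallskip
\emph{Lower bound.} Suppose that $A^-$ occurs, and that $\sigma$ and $a_nH-b_n$ lie in fixed compact subintervals of the interiors of $I$ and $I'$. Discarding negligible events, we may assume $\|u_n-B\|_\infty\le n^{-1/3}$, (\ref{kmt}), (\ref{loc}), the conclusion of (S2), and $E_n\le0.9\,a_n$.

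Since $\min B>-M/2$ and $M\to\infty$, the maximizer $\sigma_n$ is positive and equals $\sigma_n^+$. Since $V_n\ge H-\eta>E_n$, we have $|s(\tau_n)|\le T$. It follows that $|V_n-H|\le\eta$ and $|U(s(\tau_n))|\ge H-2\eta$. The definition of $A^-$ now gives
\[
|s(\tau_n)-s(\sigma)|\le2L\eta .
\]
In particular $|B(\tau_n)|/M\to1$, so $\tau_n$ is positive as well. The logit distance between $\tau_n$ and $\sigma_n$ is at most $2L\eta+n^{-1/4}<L^{-8}$. By (S2) they are the same observation.

Thus the event in (\ref{half}) occurs. Apply Lemma \ref{Lbridge} to $A^-$ and let the compact subintervals increase to the interiors of $I$ and $I'$. This gives the lower bound in (\ref{half}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} Abramson, J., Pitman, J.: Concave majorants of random walks and related Poisson processes. Combin. Probab. Comput. \textbf{20}, 651--682 (2011)

\bibitem{BM} Bena, I., Majumdar, S.N.: Universal extremal statistics in a freely expanding Jepsen gas. Phys. Rev. E \textbf{75}, 051103 (2007)

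\bibitem{CCHM} Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L., Mason, D.M.: Weighted empirical and quantile processes. Ann. Probab. \textbf{14}, 31--85 (1986)

\bibitem{DE} Darling, D.A., Erd\H{o}s, P.: A limit theorem for the maximum of normalized sums of independent random variables. Duke Math. J. \textbf{23}, 143--155 (1956)

\bibitem{F18} Ferger, D.: On the supremum of a Brownian bridge standardized by its maximizing point with applications to statistics. Statist. Probab. Lett. \textbf{134}, 63--69 (2018)

\bibitem{F22} Ferger, D.: Exact and asymptotic goodness-of-fit tests based on the maximum and its location of the empirical process. arXiv:2207.07947 (2022)

\bibitem{F25} Ferger, D.: On the supremum and its location of the standardized uniform empirical process. arXiv:2512.17674 (2025)

\bibitem{GLF} Gontscharuk, V., Landwehr, S., Finner, H.: Goodness of fit tests in terms of local levels with special emphasis on higher criticism tests. Bernoulli \textbf{22}, 1331--1363 (2016)

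\bibitem{G} Groeneboom, P.: Limit theorems for convex hulls. Probab. Theory Related Fields \textbf{79}, 327--368 (1988)

\bibitem{J} Jaeschke, D.: The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. Ann. Statist. \textbf{7}, 108--115 (1979)

\bibitem{KMT} Koml\'os, J., Major, P., Tusn\'ady, G.: An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete \textbf{32}, 111--131 (1975)

\bibitem{PY} Pitman, J., Yor, M.: Decomposition at the maximum for excursions and bridges of one-dimensional diffusions. In: It\^o's Stochastic Calculus and Probability Theory, pp. 293--310. Springer, Tokyo (1996)

\bibitem{RY} Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion, 3rd edn. Springer, Berlin (1999)

\bibitem{SMD} Sire, C., Majumdar, S.N., Dean, D.S.: Exact solution of a model of time-dependent evolutionary dynamics in a rugged fitness landscape. J. Stat. Mech., L07001 (2006)

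\bibitem{SA} Sparre Andersen, E.: On the fluctuations of sums of random variables II. Math. Scand. \textbf{2}, 195--223 (1954)

\end{thebibliography}

\end{document}
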